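# Diversity and optimality in regression ensembles: a fourth-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Negative Correlation Learning (NCL) trains an ensemble by rewarding disagreement between its members. We ask how much better any other method could do, when the aim is to predict out of sample as well as the best model in a given class. We answer this question for every class of bounded functions, with no assumption on its convexity, its entropy or the input distribution. The worst-case excess risk of NCL is determined by a single capacity of the class, for every ensemble size $M\ge2$ and every fixed diversity parameter strictly between zero and one. No method which averages $M$ models can improve on a two-member NCL ensemble by more than a factor of order $M^{1/4}$, up to logarithms. The logarithmic factor disappears when the members are drawn independently given the data, as in bagging. Moreover, if any algorithm whatsoever achieves excess risk $\tau\ge1/N$ from $N$ examples, then two-member NCL achieves $O(\tau^{3/4})$. Both exponents are optimal. We also obtain a sharp trade-off: to beat NCL by a large factor $t$, an ensemble needs diversity at least of order $t^3$ times the excess risk of NCL.

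*Keywords:* Negative Correlation Learning, ensembles, diversity, minimax excess risk, aggregation, local Rademacher complexity.

## 1. Introduction

An ensemble is useful only when its members disagree. Negative Correlation Learning [2, 3] acts on this directly, by subtracting a multiple $\lambda$ of the ensemble's diversity from the training error of its members. Reeve and Brown [1] studied how the complexity of the resulting estimator depends on $\lambda$. For members which are linear in fixed basis functions, they computed the degrees of freedom and showed that $\lambda=1$ is suboptimal under noise. For members which learn their own features, their evidence was experimental.

Their analysis compares NCL ensembles with one another. It does not say whether NCL is a good way to build an ensemble in the first place. We consider three questions, for arbitrary nonlinear members and out-of-sample error:

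- What is the complexity of an NCL ensemble?
- How much can be gained from more members, more diversity, or a different algorithm?
- Which values of the diversity parameter should be used?

Our results are as follows.

- The excess risk of NCL is bounded by the capacity of a single member, however many members there are (Section 3).
- For every class, the same capacity gives a lower bound for every competing method. Using $M$ members gains at most a factor $M^{1/4}$, up to logarithms, and abandoning ensembles gains at most the power $4/3$. This is our main result (Section 4).
- One family of classes shows that neither exponent can be improved (Section 5).
- All fixed $\lambda\in(0,1)$ have the same worst-case excess risk up to constants, while $\lambda=0$ and $\lambda=1$ can be polynomially worse (Section 6).

Section 2 sets out the problem and the earlier work. Proofs are in the appendices.

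## 2. Background

Let $\mathcal H$ be a non-empty class of functions $f:\mathcal X\to[-1,1]$. We take $\mathcal H$ countable, only to avoid questions of measurability. We observe $N\ge3$ independent examples from an unknown distribution $P$ on $\mathcal X\times[-2,2]$, and write $R(f)=\mathbb E(f(X)-Y)^2$. The regression function need not belong to $\mathcal H$. The letters $c,C$ denote positive universal constants, and $c_\lambda,C_\lambda$ depend only on $\lambda$. Their values may change from line to line.

### 2.1. Ensembles and diversity

An *ensemble* is a probability distribution $\pi$ on $\mathcal H$. It has at most $M$ members if its support has at most $M$ points. Its prediction, its diversity and its spread about a function $g$ are

$$F=\int f\,d\pi,\qquad V=\int\|f-F\|_{L^2(P)}^2\,d\pi,\qquad S_g=\int\|f-g\|_{L^2(P)}^2\,d\pi .$$

Thus $S_g=\|F-g\|_{L^2(P)}^2+V$. The ambiguity decomposition [4] states that $\int R(f)\,d\pi=R(F)+V$.

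An *algorithm* is any measurable, possibly randomised, map from samples to predictors $F$. An *ensemble method* is an algorithm which returns an ensemble.

**Definition 1** (Worst-case excess risk). *For an algorithm, and for an ensemble method with $\kappa\in(0,1]$, let*

$$\mathcal E=\sup_P\ \mathbb E\Big[R(F)-\inf_{\mathcal H}R\Big],\qquad \mathcal E_\kappa=\sup_P\ \mathbb E\Big[R(F)+\kappa V-\inf_{\mathcal H}R\Big].$$

If $M$ members are drawn independently from $\pi$ and averaged, the expected risk is $R(F)+V/M$. So $\mathcal E_{1/M}$ is the worst-case excess risk of a method whose $M$ members are independent and identically distributed given the data and any shared randomness. Bagging, random forests and deep ensembles with random initialisation are all of this kind.

### 2.2. Negative Correlation Learning

For $f_1,\dots,f_M\in\mathcal H$ with average $F$, the NCL loss is

$$L_\lambda=\frac1{NM}\sum_{n=1}^N\sum_{m=1}^M\Big[(f_m(x_n)-y_n)^2-\lambda\,(f_m(x_n)-F(x_n))^2\Big].\tag{1}$$

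By *NCL* we mean any algorithm which returns the uniform ensemble on an $M$-tuple whose loss is within $1/N$ of the infimum. At $\lambda=0$ the members are trained separately. At $\lambda=1$ only their average is trained.

### 2.3. Earlier work and open questions

Work on diversity since [1] has produced general decompositions of the risk [8] and PAC-Bayesian upper bounds [9]. It has also produced experimental evidence that joint training and strong diversity rewards can harm deep ensembles [5, 6, 7]. These works do not give limits on what an arbitrary ensemble method can achieve.

The closest results come from the theory of aggregation. When arbitrary weights are allowed, the loss (1) is that of $Q$-aggregation, which attains the optimal rate for finite classes [11, 12]. So does Audibert's two-member star estimator [10]. Its analysis was extended to general classes through offset Rademacher complexity [15, 16]. Our upper bound is a variant of these results.

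Less is known about optimality for a given class. Rakhlin, Sridharan and Tsybakov [14] obtain rates under assumptions on the growth of the entropy. For entropy of order $r^{-p}$ with $p>2$, their upper bound is $N^{-1/p}$ and their lower bound is $N^{-1/(p-1)}$. Liang, Rakhlin and Sridharan [15, Section 7] bound the minimax excess risk below by a difference of two offset complexities, one for the class and one for the range of the estimator. This is informative only if the first can be shown to exceed the second. Vaškevičius and Zhivotovskiy [17] show that leaving a class of linear predictors can improve on least squares.

We know of no earlier result which determines, for all classes, the largest possible gain from additional members or from an unrestricted algorithm.

### 2.4. The capacity of a class

For $\mathbf x\in\mathcal X^N$ and independent uniform signs $\epsilon_n$, write

$$\|h\|_{\mathbf x}^2=\frac1N\sum_nh(x_n)^2,\qquad Z_{\mathbf x}(h)=\frac1N\sum_n\epsilon_nh(x_n).$$

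Let $B_{\mathbf x}(g,r)=\{f\in\mathcal H:\|f-g\|_{\mathbf x}\le r\}$.

**Definition 2** (Capacity). *For $r\ge0$ and $\eta>0$, let*

$$W(r)=\sup_{\mathbf x\in\mathcal X^N,\ g\in\mathcal H}\ \mathbb E\sup_{f\in B_{\mathbf x}(g,r)}Z_{\mathbf x}(f-g),\qquad \rho_\eta=\sup\{r\ge0:W(r)\ge\eta r^2\}.$$

*The capacity of $\mathcal H$ is $\Delta=\rho_{\eta_0}^2+1/N$, where $\eta_0=2^{-10}$.*

This is a worst-case form of the local Rademacher fixed point [18]. Since $W\le2$, we have $\Delta\le C$. One may think of $N\Delta$ as an effective number of parameters. It is at most $Cd$ for a subset of a $d$-dimensional linear space, and at most $C(1+\log|\mathcal H|)$ for a finite class.

## 3. The excess risk of Negative Correlation Learning

The set of $M$-fold averages grows with $M$, so a direct uniform convergence argument deteriorates as members are added. For NCL this does not happen.

**Theorem 3.** *Let $\lambda\in(0,1)$, $M\ge2$ and $\eta=\lambda(1-\lambda)/256$. For every $P$ and every $g\in\mathcal H$, NCL satisfies*

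$$\mathbb E\big[R(F)-R(g)+32\eta S_g\big]\le96\eta\rho_\eta^2+\frac{220}{\eta N}.$$

*For each $\delta\in(0,1)$, the quantity in brackets is at most $96\eta\rho_\eta^2+200\log(3/\delta)/(\eta N)$ with probability at least $1-\delta$.*

Write $\mathcal E_{\rm NCL}$ for the worst-case excess risk of NCL with two members and $\lambda=1/2$. In this case $\eta=\eta_0$, so

$$\mathcal E_{\rm NCL}\le C\Delta .\tag{2}$$

## 4. How much can an ensemble gain?

We now show that the capacity limits every other method too.

**Theorem 4** (Fourth-root law). *There is a universal constant $C$ such that the following hold for every class $\mathcal H$ and every $N\ge3$.*

*(i) For every ensemble method, of any size, and every $\kappa\in(0,1]$,*
$$\Delta\le C\kappa^{-1/4}\Big(\mathcal E_\kappa+\frac{\log(2/\kappa)}N\Big).$$

*(ii) For every ensemble method with at most $M$ members,*
$$\Delta\le CM^{1/4}\sqrt{\log N}\,\Big(\mathcal E+\frac{\log N}N\Big).$$

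*(iii) For every algorithm,*
$$\Delta\le C\Big(\mathcal E+\frac1N\Big)^{3/4}.$$

In (ii) the members and their convex weights may depend on the data and on each other in any way. Combining the theorem with (2) gives a direct comparison, on the same class and at the same sample size.

**Corollary 5.** *The worst-case excess risk of a competitor to two-member NCL is bounded below as follows.*

| Competitor | Lower bound on $\mathcal E$ |
|---|---|
| Average of $M$ conditionally i.i.d. members | $cM^{-1/4}\,\mathcal E_{\rm NCL}-\log(2M)/N$ |
| Any convex combination of $M$ members | $cM^{-1/4}(\log N)^{-1/2}\,\mathcal E_{\rm NCL}-(\log N)/N$ |
| Any algorithm | $c\,\mathcal E_{\rm NCL}^{4/3}-1/N$ |

The exponents have a simple informal explanation. Perturb the regression function by $\pm\alpha$ at random on $N$ points. The best model in $\mathcal H$ gains about $\alpha\Delta$ from the perturbation. A learner sees each point about once, so its best estimate of the perturbation has size $\alpha^2$. It therefore gains $\alpha^4$ times the fraction of directions in which it can move.

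For an unrestricted algorithm that fraction is one. Hence $\mathcal E\gtrsim\alpha\Delta-\alpha^4$, which gives the power $4/3$.

For an ensemble, the key point is that a small value of $\mathcal E$ itself restricts the class. It forces $\mathcal H$ to have only about $N\mathcal E$ directions at every scale above $\sqrt{\mathcal E}$, and $M$ members have $M$ times as many. Hence $\mathcal E\gtrsim\alpha\Delta-\alpha^4M\mathcal E$, and $\alpha\approx M^{-1/4}$ gives the fourth root.

Part (i) also shows how much diversity a given accuracy requires.

**Corollary 6** (The price of accuracy). *For any ensemble method, let $\tau=\mathcal E+(\log N)/N$ and $\bar V=\sup_P\mathbb EV$. Then*

$$\Delta^4\le C\,\tau^3\,(\tau+\bar V).$$

If $\tau=\Delta/t$ with $t$ larger than a universal constant, then $\bar V\ge ct^3\Delta$. By the ambiguity decomposition, on some distributions the members must then be far less accurate than their average.

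## 5. The exponents are optimal

One might expect the bounds in Theorem 4 to be loose, with NCL in fact optimal up to a constant. The next result shows otherwise.

**Theorem 7.** *Let $1\le M\le L$ be integers with $L\ge2$, and let $N\ge L^2$ be a multiple of $L$. There is a finite class $\mathcal H$, and a method which averages $M$ conditionally i.i.d. members of $\mathcal H$, such that*

$$\Delta\ge\frac{M^{1/4}}L,\qquad\mathcal E\le\frac CL,\qquad\bar V\le\frac ML .$$

So the exponent $1/4$ in (i) and (ii) is optimal, and taking $M=L$ shows that the exponent $3/4$ in (iii) is optimal. Corollary 6 is attained up to constants as the diversity ranges from the order of the excess risk up to one. Theorem 8 below shows that NCL really does have excess risk of order $\Delta$ on these classes, once $N$ is large. The exponents in Corollary 5 are therefore optimal as well.

## 6. Too little diversity, or too much?

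Finally we return to the choice of $\lambda$. Following Efron [23], we measure degrees of freedom by covariance. For fixed inputs and labels $y_n=g(x_n)+\epsilon_n$ with $g\in\mathcal H$, let $df=\sum_n\operatorname{Cov}(F(x_n),y_n)$.

**Theorem 8.** *For every class $\mathcal H$, every $\lambda\in(0,1)$ and every $M\ge2$, NCL satisfies*

$$c_\lambda\Delta-\frac1N\le\mathcal E\le C_\lambda\Delta,\qquad df\le C_\lambda N\Delta .$$

*In contrast, let $\mathcal H$ consist of the constants $0$ and $1$, so that $\Delta\le C/N$, and let $N\ge4M^2$. Exact minimisation of (1) gives $\mathcal E\ge c/\sqrt N$ at $\lambda=0$, and $\mathcal E\ge c/(M\sqrt N)$ at $\lambda=1$.*

The second part is an elementary instance of a phenomenon familiar in aggregation [13]. Together, the two parts give a minimax counterpart, for nonlinear members, of the conclusion in [1] that $\lambda$ should be less than one. They also show that at a fixed $\lambda<1$, going beyond two members changes the worst-case excess risk of NCL by at most a constant factor, up to an additive $O(1/N)$.

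## 7. Discussion

We have determined the worst-case excess risk of NCL for every bounded class, and the sharp exponents governing how much any competitor can improve on it. Two members and an explicit diversity reward come within a constant factor of every conditionally independent ensemble of bounded size, up to an additive $O(1/N)$. Larger ensembles can do better, but only by the fourth root of their size, and only with much greater diversity.

The results have limits. They concern the worst case over distributions, and larger gains are possible on particular distributions. The upper bound assumes that (1) is nearly minimised, which gradient descent does not guarantee. The lower bounds use the margin between the range of the models and the range of the labels. We have not determined whether the factor $\sqrt{\log N}$ in Theorem 4(ii) is necessary, and we have not optimised constants.

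## Appendix A. Proof of Theorem 3

We write $P_N$ for the empirical measure and use three standard facts. In the last two, $G$ is convex and non-decreasing.

**(F1) Concentration** [21, Chapter 6]. Let $U=\sup_{h\in T}Z_{\mathbf x}(h)$, where $\|h\|_{\mathbf x}\le r$ on $T$. Then $\mathbb Ee^{u(U-\mathbb EU)}\le e^{2u^2r^2/N}$ for $u\ge0$. Hence $\mathbb P(U>\mathbb EU+t)\le e^{-Nt^2/(8r^2)}$. Also, the expected maximum of $J$ such suprema exceeds the largest of their means by at most $r\sqrt{8\log J/N}$.

**(F2) Contraction** [22, proof of Theorem 4.12]. If each $\varphi_n$ is $K$-Lipschitz with $\varphi_n(0)=0$, then for any bounded offset $b$,

$$\mathbb EG\Big(\sup_t\Big[b(t)+\sum_n\epsilon_n\varphi_n(t_n)\Big]\Big)\le\mathbb EG\Big(\sup_t\Big[b(t)+K\sum_n\epsilon_nt_n\Big]\Big).$$

To see this, replace one coordinate at a time. Neither the maximum nor the sum of the two suprema corresponding to $\epsilon_n=\pm1$ decreases.

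**(F3) Symmetrisation** (as in [15]). For a uniformly bounded family of pairs of functions $(\psi,v)$, and either choice of sign,

$$\mathbb EG\big(\sup[\pm(P-P_N)\psi-(P+P_N)v]\big)\le\mathbb EG\big(2\sup[Z(\psi)-P_Nv]\big),$$

where $Z$ is taken on the sample. The usual proof applies, because exchanging points with a ghost sample preserves $(P_N+P_N')v$.

The first lemma is the only place where the NCL loss is used. Hats denote empirical quantities.

**Lemma 9.** *Let $\theta=\lambda(1-\lambda)/2$. For every $g\in\mathcal H$, NCL satisfies $\hat R(F)-\hat R(g)+\theta\hat S_g\le1/(\lambda N)$.*

*Proof.* Put $a=\hat R(F)-\hat R(g)$, so that $L_\lambda-\hat R(g)=a+(1-\lambda)\hat V$. Replace each member by $g$, independently with probability $\lambda$, and let $L'_\lambda$ be the new loss. Since $\hat V=(2M^2)^{-1}\sum_{i\ne j}\|f_i-f_j\|_{\mathbf x}^2$,

$$\mathbb EL'_\lambda-\hat R(g)=(1-\lambda)(a+\hat V)-\lambda\big[(1-\lambda)^2\hat V+\lambda(1-\lambda)(1-1/M)\hat S_g\big].$$

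Therefore

$$\frac1N\ge L_\lambda-\mathbb EL'_\lambda=\lambda\big[a+(1-\lambda)^2\hat V+\lambda(1-\lambda)(1-1/M)\hat S_g\big],$$

and the claim follows from $M\ge2$. $\square$

**Lemma 10.** *Fix $\mathbf x$, $g\in\mathcal H$ and any $\eta>0$. Let $\Lambda=\sup_{f\in\mathcal H}[Z_{\mathbf x}(f-g)-4\eta\|f-g\|_{\mathbf x}^2]$. Then*

$$\mathbb Ee^{N\eta\Lambda/8}\le3e^{N\eta^2\rho_\eta^2/2},\qquad\mathbb E\Lambda\le4\eta\rho_\eta^2+\frac9{\eta N}.$$

*Proof.* Let $r>\rho_\eta$. If $\Lambda>4\eta r^2$, then for some integer $k\ge1$ the supremum of $Z_{\mathbf x}(f-g)$ over $B_{\mathbf x}(g,\sqrt k\,r)$ exceeds $4\eta kr^2$. That supremum has mean below $\eta kr^2$. By (F1),

$$\mathbb P(\Lambda>4\eta r^2)\le\min\Big\{1,\sum_{k\ge1}e^{-N\eta^2kr^2}\Big\}\le2e^{-N\eta^2r^2}.$$

So $\mathbb P(\Lambda>4\eta\rho_\eta^2+t)\le2e^{-N\eta t/4}$ for $t>0$. Integration gives the first bound, and Jensen's inequality gives the second. $\square$

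*Proof of Theorem 3.* Note that $\theta=128\eta$. For an $M$-tuple, put $\phi=(F-y)^2-(g-y)^2$ and $v=M^{-1}\sum_m(f_m-g)^2$. By Lemma 9, NCL satisfies

$$P\phi+\frac\theta4Pv-\frac1{\lambda N}\le T:=\sup\Big[(P-P_N)\Big(\phi+\frac{5\theta}8v\Big)-\frac{3\theta}8(P+P_N)v\Big],$$

where the supremum is over all $M$-tuples. By (F3) and convexity, $\mathbb EG(T)\le\frac12\mathbb EG(4T_1)+\frac12\mathbb EG(4T_2)$, where

$$T_1=\sup\Big[Z(\phi)-\frac{3\theta}{16}P_Nv\Big],\qquad T_2=\sup\Big[\frac{5\theta}8Z(v)-\frac{3\theta}{16}P_Nv\Big].$$

At each sample point, $\phi$ is a $6$-Lipschitz function of $F-g$ which vanishes at zero. So (F2) lets us replace $Z(\phi)$ by $6Z(F-g)$. The expression in $T_1$ is then an average over members, and its supremum is $6\Lambda$.

The expression in $T_2$ is already an average over members. The map $h\mapsto(5\theta/8)h^2$ is $6$-Lipschitz on $[-2,2]$, so (F2) again leads to $6\Lambda$.

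Thus $\mathbb EG(T)\le\mathbb EG(24\Lambda)$, and Lemma 10 gives $\mathbb Ee^{N\eta T/192}\le3e^{N\eta^2\rho_\eta^2/2}$. Jensen's and Markov's inequalities complete the proof, since $1/\lambda\le1/(256\eta)$. $\square$

## Appendix B. Proof of Theorem 4 and Corollary 6

Throughout this appendix, $\tau\ge1/N$ is a number such that some algorithm has $\mathcal E\le\tau$. We put

$$r_0=8\sqrt\tau,\qquad w=W(r_0).$$

The first lemma turns the existence of this algorithm into an entropy bound at all larger scales. It combines the use of Fano's inequality on local packings [19] with the device of placing most of the mass on one uninformative point [20]. A general class has no such point, so we find one by pigeonholing.

**Lemma 11.** *For every $\mathbf x$, $g\in\mathcal H$ and $r\ge r_0$, the set $B_{\mathbf x}(g,r)$ is covered by at most $(r/r_0)e^{4Nr_0^2}$ balls of radius $r/2$ with centres in $\mathcal H$.*

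*Proof.* It suffices to bound the size of a family $f_1,\dots,f_J\in B_{\mathbf x}(g,r)$ whose pairwise distances exceed $r/2$.

Some $x_n$ satisfies $J^{-1}\sum_j(f_j-g)^2(x_n)\le r^2$. At this point, at least $3J/4$ of the functions are within $2r$ of $g$. Divide that range into at most $5r/r_0$ intervals of length at most $r_0$. We obtain $J'\ge Jr_0/(7r)$ functions whose values at $x_n$ differ by at most $r_0$.

Let $Q$ be the mixture which gives weight $r_0^2/r^2$ to the empirical measure of $\mathbf x$, and the remaining weight to $x_n$. In $L^2(Q)$, the squared distances between these $J'$ functions lie in $(r_0^2/4,\,5r_0^2]$.

Under $P_j$, let $X\sim Q$ and let $Y\in\{-2,2\}$ have conditional mean $f_j(X)$. The conditional $\chi^2$-divergence is $(f_i-f_j)^2/(4-f_j^2)\le(f_i-f_j)^2/3$. Hence $\mathrm{KL}(P_i^{N}\,\|\,P_j^{N})\le2Nr_0^2$.

Under $P_j$ the excess risk is $\|F-f_j\|_{L^2(Q)}^2$. Estimate $j$ by the function nearest to $F$. An error requires the excess risk to be at least $r_0^2/16=4\tau$, so it has probability at most $1/4$. Fano's inequality gives $\log J'\le\frac43(2Nr_0^2+\log2)$. The result follows because $Nr_0^2\ge64$. $\square$

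For $A\ge1$, define

$$\Omega(A)=\sup_{\mathbf x,\,g\in\mathcal H}\mathbb E\sup_{f\in\mathcal H}\big[AZ_{\mathbf x}(f-g)-\|f-g\|_{\mathbf x}^2\big].$$

This function is non-decreasing, since the choice $f=g$ gives zero.

**Lemma 12.** *For $0<\eta\le1/2$ and $A\ge1$,*

$$\rho_\eta^2\le C\Big(\frac w\eta+\frac{\tau+N^{-1}\log(1/\eta)}{\eta^2}\Big),\qquad\Omega(A)\le C\Big(Aw+A^2\Big(\tau+\frac{\log(4A)}N\Big)\Big).$$

*In particular, $\Delta\le C(w+\tau)$.*

*Proof.* For $r\ge r_0$, split $B_{\mathbf x}(g,r)$ according to the cover in Lemma 11. On each piece, the supremum of $Z_{\mathbf x}(f-g)$ has mean at most $W(r/2)$, because changing the centre adds a variable of mean zero. By (F1),

$$W(r)\le W(r/2)+r\sqrt{32r_0^2+8N^{-1}\log(r/r_0)}.$$

Iterating until the radius is below $r_0$ gives

$$W(r)\le w+Cr\sqrt{r_0^2+N^{-1}\log(r/r_0)}.$$

Suppose that $r\ge r_0$ and $W(r)\ge\eta r^2$. Then either $r^2\le2w/\eta$, or $u=\eta r$ satisfies

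$$u^2\le C\big(r_0^2+N^{-1}\log(r/r_0)\big)\le C\big(r_0^2+N^{-1}\log(1/\eta)+ur_0\big).$$

The last step uses $\log(u/r_0)\le u/r_0$ and $1/N\le r_0^2$. Solving for $u$ proves the first bound. The second follows from Lemma 10 with $\eta=1/(4A)$, which gives $\Omega(A)\le\rho_\eta^2+36A^2/N$. $\square$

It remains to bound $w$. Choose $\mathbf x$ and $g\in\mathcal H$ with $\mathbb E\sup_{f\in B_{\mathbf x}(g,r_0)}Z_{\mathbf x}(f-g)\ge w/2$. Fix $\alpha\in(0,1/2]$ and draw $s$ uniformly from $\{-1,1\}^N$.

Define $P_s$ as follows. Draw $I$ uniformly from $\{1,\dots,N\}$, set $X=x_I$, and let $Y\in\{-2,2\}$ have conditional mean $g(x_I)+\alpha s_I$. Repeated points in $\mathbf x$ are allowed. Writing $\langle s,h\rangle=N^{-1}\sum_ns_nh(x_n)$, we have

$$R(g)-R(F)=2\alpha\langle s,F-g\rangle-\|F-g\|_{\mathbf x}^2 .\tag{3}$$

From now on, expectations include $s$. By (3) and the choice of $\mathbf x$ and $g$, we have $\mathbb E[R(g)-\inf_{\mathcal H}R]\ge\alpha w-64\tau$. Hence any method with $\mathcal E_\kappa\le\tau$ satisfies

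$$\alpha w\le65\tau+\mathbb E\big[R(g)-R(F)-\kappa V\big].\tag{4}$$

The same holds with $\kappa=0$ for any algorithm with $\mathcal E\le\tau$.

Let $\mathbf X=(X_1,\dots,X_N)$ denote the sampled inputs, which are to be distinguished from the support $\mathbf x$.

**Lemma 13.** *(a) Every algorithm satisfies $\mathbb E[R(g)-R(F)]\le4\alpha^4$.*

*(b) If an ensemble method takes values in a set $\Pi$, and $b$ is a bounded function on $\Pi$, then*

$$\mathbb E\big[2\alpha\langle s,F-g\rangle-b(\pi)\big]\le\mathbb E\sup_{\pi\in\Pi}\big[4\alpha^2Z_{\mathbf X}(F-g)-b(\pi)\big].$$

*Proof.* Condition on the sampled indices $I_1,\dots,I_N$, which are independent of $s$, and reveal the labels one at a time. The posterior mean of $s$ is a martingale started at zero. Its $i$-th coordinate is the hyperbolic tangent of half the log-likelihood ratio for $s_i$.

The $j$-th label changes only coordinate $I_j$. Its likelihood ratio lies between $(1-\alpha)/(1+\alpha)$ and $(1+\alpha)/(1-\alpha)$. So the change $d_j$ satisfies $|d_j|\le\operatorname{artanh}\alpha\le2\alpha$.

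Let $\bar s$ be the final posterior mean. Since $F$ depends only on the sample and on independent randomness, we may replace $s$ by $\bar s$ in $\mathbb E\langle s,F-g\rangle$.

For (a), maximise (3) over $F$ and use orthogonality of the increments. The expected gain is at most

$$\frac{\alpha^2}N\sum_i\mathbb E\bar s_i^2=\frac{\alpha^2}N\sum_j\mathbb Ed_j^2\le4\alpha^4 .$$

For (b), note that $\langle\bar s,h\rangle=N^{-1}\sum_jd_jh(X_j)$. Thus $\sup_\pi[2\alpha\langle\bar s,F-g\rangle-b(\pi)]$ is a convex function of $(d_1,\dots,d_N)$. Among centred variables in $[-2\alpha,2\alpha]$, a convex function has its largest mean at $2\alpha\epsilon$, where $\epsilon$ is a uniform sign. Apply this conditionally to $d_N$, then to $d_{N-1}$, and so on. $\square$

**Lemma 14.** *Let $0<\kappa\le1/16$ and $\alpha=\kappa^{1/4}$. Every ensemble method satisfies*

$$\mathbb E\big[2\alpha\langle s,F-g\rangle-\kappa S_g\big]\le C\Big(\sqrt\kappa\,w+\tau+\frac{\log(1/\kappa)}N\Big).$$

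*Proof.* Put $A=4\kappa^{-1/2}\ge16$, and let $h$ range over $\mathcal H-g$. The spread $S_g=\int\|f-g\|_{\mathbf x}^2\,d\pi$ does not depend on $s$. By Lemma 13(b) and linearity in $\pi$, the left side is at most $\kappa\,\mathbb E\sup_h[AZ_{\mathbf X}(h)-\|h\|_{\mathbf x}^2]$. This expectation is at most

$$\mathbb E\sup_h\Big[AZ_{\mathbf X}(h)-\tfrac14\|h\|_{\mathbf X}^2\Big]+\mathbb E\sup_h\Big[\tfrac14\|h\|_{\mathbf X}^2-\|h\|_{\mathbf x}^2\Big].$$

The first term is at most $\frac14\Omega(4A)$. The bracket in the second equals $\frac58(P_N-P)h^2-\frac38(P_N+P)h^2$. By (F3) and (F2), the second term is at most

$$2\,\mathbb E\sup_h\Big[\tfrac52Z_{\mathbf X}(h)-\tfrac38\|h\|_{\mathbf X}^2\Big]\le\tfrac34\Omega(20/3)\le\tfrac34\Omega(4A).$$

The left side is therefore at most $\kappa\,\Omega(4A)$, and Lemma 12 completes the proof. $\square$

*Proof of Theorem 4.* In each part we bound $w$ and then use $\Delta\le C(w+\tau)$. Since $\Delta\le C$, we may assume that $\tau<1/16$.

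*Part (i).* Take $\tau=\mathcal E_\kappa+1/N$. Since $\mathcal E_\kappa$ is non-decreasing in $\kappa$, it suffices to treat $\kappa$ below a small universal constant. Take $\alpha=\kappa^{1/4}$. We have $\|F-g\|_{\mathbf x}^2+\kappa V\ge\kappa S_g$, so (3), (4) and Lemma 14 give

$$\kappa^{1/4}w\le C\sqrt\kappa\,w+C\big(\tau+N^{-1}\log(1/\kappa)\big).$$

For small $\kappa$, the first term on the right can be absorbed into the left side.

*Part (ii).* Take $\tau=\mathcal E+(\log N)/N$ and put $a=4\alpha^2$. By (3), (4) and Lemma 13(b),

$$\alpha w\le65\tau+\mathbb E\sup_F\big[aZ_{\mathbf X}(F-g)-\|F-g\|_{\mathbf x}^2\big],\tag{5}$$

where $F$ ranges over convex combinations of $M$ members.

Let $k$ be the largest multiplicity among $I_1,\dots,I_N$. Then $\|h\|_{\mathbf X}^2\le k\|h\|_{\mathbf x}^2$. Each multiplicity is binomial with mean one, so $\mathbb Ee^k\le Ne^{e-1}$ and $\mathbb Ek\le3\log N$.

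Condition on the indices. Start from $\mathcal H=B_{\mathbf X}(g,2)$ and apply Lemma 11 repeatedly until the radius is below $r_0$. There are at most $C\log N$ steps, and each adds at most $CN\tau$ to the logarithm of the number of balls. We obtain an $r_0$-net $\mathcal N\subset\mathcal H$ for $\|\cdot\|_{\mathbf X}$ with

$$\log|\mathcal N|\le CN\tau\log N .$$

Let $F'$ be obtained from $F$ by moving each member to a nearest net point. Then $\|F-F'\|_{\mathbf X}\le r_0$, and so

$$\|F-g\|_{\mathbf x}^2\ge\frac{\|F'-g\|_{\mathbf X}^2}{2k}-r_0^2 .$$

By convexity of the weights and (F1),

$$\mathbb E\sup_FZ_{\mathbf X}(F-F')\le\mathbb E\max_{g'\in\mathcal N}\ \sup_{f\in B_{\mathbf X}(g',r_0)}Z_{\mathbf X}(f-g')\le w+C\tau\sqrt{\log N}.$$

The vector of values of $F'-g$ on $\mathbf X$ lies in one of at most $|\mathcal N|^M$ subspaces $E\subset\mathbb R^N$, each of dimension at most $M$. Let $\Pi_E$ be the orthogonal projection onto $E$. Then

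$$\sup_F\Big[aZ_{\mathbf X}(F'-g)-\frac{\|F'-g\|_{\mathbf X}^2}{2k}\Big]\le\frac{a^2k}{2N}\max_E|\Pi_E\epsilon|^2 .$$

For a standard Gaussian vector $\xi$,

$$\mathbb Ee^{|\Pi_E\epsilon|^2/4}=\mathbb Ee^{\epsilon^T\Pi_E\xi/\sqrt2}\le\mathbb Ee^{|\Pi_E\xi|^2/4}\le2^{M/2}.$$

Hence $\mathbb E\max_E|\Pi_E\epsilon|^2\le4M(\log|\mathcal N|+1)$. Substituting these bounds into (5) and averaging over the indices gives

$$\alpha w\le aw+C\tau\big(1+a\sqrt{\log N}+a^2M\log^2N\big).$$

Choose $\alpha=\frac18(M\log^2N)^{-1/4}$. Then $a\le\alpha/2$ and the bracket is at most $3$. It follows that $w\le CM^{1/4}\sqrt{\log N}\,\tau$.

*Part (iii).* Take $\tau=\mathcal E+1/N$ and $\alpha=\tau^{1/4}$. By (4) and Lemma 13(a), $\alpha w\le69\tau$. Hence $w\le69\tau^{3/4}$. $\square$

*Proof of Corollary 6.* Apply Theorem 4(i) with $\kappa=\tau/(\tau+\bar V)$. We have $\mathcal E_\kappa\le\mathcal E+\kappa\bar V\le2\tau$. Since $\bar V\le1$, we also have $1/\kappa\le N+1$, and so $\log(2/\kappa)/N\le C\tau$. $\square$

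## Appendix C. Proof of Theorem 7

Put $B=N/L\ge L$ and $\mathcal X=\{1,\dots,B\}\times\{1,\dots,L\}$. Let $\gamma=M^{1/4}/L$ and $\beta=\sqrt{M/L}$, both of which are at most one. Define $\mathcal H=\mathcal H_1\cup\mathcal H_2$, where

$$\mathcal H_1=\{-\gamma,\gamma\}^{\mathcal X},\qquad\mathcal H_2=\big\{(i,j)\mapsto\beta\,u_i\sigma_j:\ u\in\{-1,1\}^B,\ \sigma\in\{-1,1\}^L\big\}.$$

The class $\mathcal H_1$ makes the capacity large. The class $\mathcal H_2$ is small, but its averages can point in any sign direction.

*The capacity.* Let $\mathbf x$ list every point of $\mathcal X$, and take $g\in\mathcal H_1$. Then $W(r)\ge\gamma$ for all $r\ge2\gamma$. Taking $r^2=\gamma/\eta_0$ shows that $\Delta\ge\gamma$.

*Competing with $\mathcal H_1$.* Use the first $n=\lfloor N/2\rfloor\ge N/3$ examples to form a sign function $s$. If $x$ appears among them, draw $s(x)\in\{-1,1\}$ with mean equal to half of its first label. Otherwise draw a uniform sign.

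Let $\pi_s$ be the law of the element of $\mathcal H_2$ obtained by drawing $\sigma$ uniformly and setting $u_i=\operatorname{sign}\sum_j\sigma_js(i,j)$, with $\operatorname{sign}0=1$. For each $i$, the products $\sigma_js(i,j)$ are independent uniform signs. By exchangeability, the mean of $\pi_s$ is $F_s=ts$, where

$$t=\frac\beta L\,\mathbb E\Big|\sum_j\sigma_j\Big|\in\Big[\frac{\sqrt M}{\sqrt3\,L},\ \frac{\sqrt M}L\Big].$$

The lower bound follows from Hölder's inequality and $\mathbb E(\sum_j\sigma_j)^4\le3L^2$.

Fix $P$, with input probabilities $p(x)$ and regression function $\mu$. All sums below are over points with $p(x)>0$. The probability that $x$ appears among the first $n$ examples is

$$q(x)=1-(1-p(x))^n\ge\frac{np(x)}{1+np(x)},$$

and $\mathbb Es(x)=q(x)\mu(x)/2$. Hence

$$\mathbb ER(F_s)-R(0)=t^2-t\sum_xp(x)q(x)\mu(x)^2 .$$

Every $f\in\mathcal H_1$ satisfies $R(f)-R(0)\ge-2\gamma\sum_xp(x)|\mu(x)|$. Since $2\gamma|\mu|-tq\mu^2\le\gamma^2/(tq)$,

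$$\mathbb ER(F_s)-\min_{\mathcal H_1}R\le t^2+\frac{\gamma^2}t\sum_x\frac{p(x)}{q(x)}\le t^2+\frac{\gamma^2}t\Big(1+\frac Nn\Big)\le\frac8L .$$

*Competing with all of $\mathcal H$.* On the remaining examples, run two-member NCL with $\lambda=1/2$ over the class $\mathcal H_2\cup\{F_s\}$. This class has at most $2^{B+L}+1$ elements. By Theorem 3, whose proof holds for every sample size, the expected excess risk relative to this class is at most $C(B+L)/N\le C/L$. Together with the previous step, the expected excess risk relative to $\mathcal H$ is at most $C/L$.

Replacing $F_s$ by $\pi_s$ expresses the output as the mean of a distribution $\pi$ on $\mathcal H_2$. Draw $M$ independent members from $\pi$ and average them. Every ensemble on $\mathcal H_2$ has diversity at most $\beta^2=M/L$. So $\bar V\le M/L$, and the sampling adds at most $\beta^2/M=1/L$ to the expected risk. $\square$

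## Appendix D. Proof of Theorem 8

*Upper bound.* By (2), Lemma 12 applies with some $\tau\le C\Delta$. The radius $r_1=\max(r_0,2\sqrt\Delta)$ exceeds $\rho_{\eta_0}$, so $w\le W(r_1)\le\eta_0r_1^2\le C\Delta$. For $\eta=\lambda(1-\lambda)/256$, Lemma 12 now gives $\rho_\eta^2\le C_\lambda\Delta$. By Theorem 3, for every $P$ and every $g\in\mathcal H$,

$$\mathbb E\big[R(F)-R(g)+32\eta S_g\big]\le C_\lambda\Delta .\tag{6}$$

In particular, $\mathcal E\le C_\lambda\Delta$.

*Lower bound.* Now take $\tau=\mathcal E+1/N$, where $\mathcal E$ is the excess risk of the given NCL algorithm. Use the distributions $P_s$ of Appendix B with $\alpha=\kappa^{1/4}$ and $\kappa\le16\eta$.

Put $\Gamma=\mathbb E[R(g)-R(F)]$. By (6), $32\eta\,\mathbb ES_g\le\Gamma+C_\lambda\Delta$. By (3) and Lemma 14,

$$\Gamma\le\kappa\,\mathbb ES_g+C\big(\sqrt\kappa\,w+\tau\log(1/\kappa)\big).$$

Eliminate $\mathbb ES_g$, using $\kappa/(32\eta)\le1/2$. Then (4) and $\Delta\le C(w+\tau)$ give

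$$\kappa^{1/4}w\le C_\lambda\big(\sqrt\kappa\,w+\tau\log(1/\kappa)\big).$$

Choosing $\kappa$ small in terms of $\lambda$ yields $w\le C_\lambda\tau$. Hence $\Delta\le C_\lambda(\mathcal E+1/N)$.

*Degrees of freedom.* For labels $y_n=g(x_n)+\epsilon_n$, we have $df=N\,\mathbb EZ_{\mathbf x}(F-g)$. Lemma 9 gives $\theta\hat S_g\le2Z_{\mathbf x}(F-g)+1/(\lambda N)$. Since $\theta\ge12\eta$,

$$Z_{\mathbf x}(F-g)\le3Z_{\mathbf x}(F-g)-\theta\hat S_g+\frac1{\lambda N}\le3\Lambda+\frac1{\lambda N}.$$

Now apply Lemma 10 and $\rho_\eta^2\le C_\lambda\Delta$.

*The endpoints.* Put $u=1$ if $\lambda=0$, and $u=1/M$ if $\lambda=1$. In both cases an exact minimiser returns a point of $\{0,u,2u,\dots,1\}$ nearest to the sample mean.

Let $Y=\mu+\epsilon$, where $\epsilon$ is a uniform sign and $\mu=u/2-N^{-1/2}\ge0$. The best element of $\mathcal H$ is $0$. The excess risk is $F(F-2\mu)$, which is non-negative on the grid. With probability at least a universal $c>0$, the sample mean exceeds $u/2$. On that event $F\ge u$, and the excess risk is at least $2u/\sqrt N$. $\square$
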